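# On Iterated Revisions by Unknown Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for iterated belief revision are told which operator to apply at each step. This article only assumes that each step obeys the postulates of Darwiche and Pearl, in propositional logic and starting from no information. No finite set of operators obeying the postulates has the same consequences as the postulates, however its operators are mixed. Still, every unknown revision can be replaced by a short sequence of known ones without altering a given list of beliefs and non-beliefs, and inference from the postulates is $\Pi^p_2$-complete. Checking whether a formula can be the exact result of a sequence is NEXP-complete, even if all revisions but the last are by single variables. All possible results are explained by orderings of polynomial circuit size if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. Nine of ten operators from the literature can be mixed with unknown revisions without raising the complexity of inference. One application of the tenth, plain severe revision, makes it coNEXP-complete.

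## 1 Introduction

What an agent has been told is often on record. How strongly it took each piece of information is not. An observer knows the formulae of a sequence of revisions but not its operators, and can at most assume that these are rational.

**Example 1.** The clerk of a mountain post office knows nothing about the roads this morning. A driver says that the pass is open ($a$). Another says that the tunnel is open ($b$). The police then report that at least one of the two is closed ($\neg a\vee\neg b$). What does the clerk believe?

If she revised by $b$ naturally, she sides with the first driver: $a\wedge\neg b$. If she did it lexicographically, she sides with the second: $\neg a\wedge b$. She may also trust them alike, and believe that exactly one road is open without knowing which. No mix of natural, restrained and lexicographic revisions gives this third answer, although it is perfectly rational.

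Her manager reads the three messages in the log. He cannot tell which answer is hers. He can tell that she believes $a\vee b$. If she writes down what she believes, he can check whether a rational agent could have ended up there.

Liberatore [10] argued that an agent should change operator from one step to the next. He reduced ten operators to three, and proved that inference from their mixed sequences is $\Delta^p_2$-complete. The operators are part of the input there, and finding out which one applies at each step is left as a separate problem.

That information is here allowed to be missing. The symbol $\mathrm{dp}(P)$ stands for any revision by $P$ that obeys the postulates of Darwiche and Pearl [3]. The running example is

$$\emptyset\ \mathrm{dp}(a)\ \mathrm{dp}(b)\ \mathrm{dp}(\neg a\vee\neg b).$$

The manager has two problems. *Inference* asks whether a formula is believed no matter which operators are used. *Outcome checking* asks whether some choice of operators makes a formula exactly what is believed. Both concern the postulates themselves, and so range over all operators that obey them, including those with hidden memory and those nobody has defined yet.

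The following results are proved, for propositional logic and from an initial state of no information.

- Mixing finitely many operators that obey the postulates always produces consequences that the postulates do not support (Theorem 1).
- As far as a given list of beliefs and non-beliefs is concerned, an unknown revision can be replaced by a refinement, a very radical revision and logarithmically many lexicographic revisions. Their arguments are circuits of polynomial size. Inference is $\Pi^p_2$-complete. This remains true when nine of the ten operators occur in the sequence (Theorems 2–4).
- Outcome checking is NEXP-complete, even for sequences $\emptyset\,\mathrm{dp}(x_1)\ldots\mathrm{dp}(x_n)\,\mathrm{dp}(F)$ where $x_1,\ldots,x_n$ are distinct variables (Theorem 5). Whether a log of inputs and beliefs complies with the postulates is therefore unconditionally outside NP and coNP.
- The tenth operator, plain severe revision, makes inference coNEXP-complete when mixed with unknown revisions (Theorem 6).
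- Every outcome can be reached through orderings of polynomial circuit size if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$ (Theorem 7).
- Outcome checking falls to $\Sigma^p_2$ when the unknown revisions are logarithmically many and plain severe revision is absent. For sequences of unknown revisions only, it also does when either the first or the second postulate is removed (Theorems 8 and 9).

Section 2 defines known and unknown operators. Section 3 reduces the latter to the former, and Section 4 turns the reduction into an algorithm. Section 5 contains the complexity results. Section 6 compares them with earlier work.

## 2 Preliminaries

Formulae are propositional, over a finite alphabet. The set of models of $P$ is $\mathit{Mod}(P)$. A set of models may take the place of a formula that has exactly those models.

### 2.1 Total preorders

An *ordering* $C$ is a total preorder on the models, or equivalently a sequence of nonempty classes. The notation $I\le_C J$ means that $I$ is at least as plausible as $J$. The model $I$ *precedes* $J$ if $I<_C J$. The most plausible models of $P$ form the set $\min(C,P)$, and $\min(C,\top)$ is the *base* of $C$. The ordering with a single class is $\emptyset$.

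A formula $P$ is also seen as the ordering that has $\mathit{Mod}(P)$ as its first class and the other models as its second. Thus $I\le_P J$ means that $I\models P$ or $J\not\models P$, while $I<_P J$ means that $I\models P$ and $J\not\models P$. The ordering $C\otimes C'$ compares models by $C$ and breaks ties by $C'$.

### 2.2 Known operators

Lexicographic revision is $C\,\mathrm{lex}(P)=P\otimes C$. Refinement is $C\,\mathrm{ref}(P)=C\otimes P$. Severe antiwithdrawal $C\,\mathrm{sev}(P)$ merges the first class that meets $\mathit{Mod}(P)$ with all classes before it. Six other operators are given by the following identities from [10], where $K=\min(C,P)$.

| Revision | Result |
|---|---|
| natural, $C\,\mathrm{nat}(P)$ | $C\,\mathrm{lex}(K)$ |
| restrained, $C\,\mathrm{res}(P)$ | $C\,\mathrm{ref}(P)\,\mathrm{lex}(K)$ |
| severe, $C\,\mathrm{sevr}(P)$ | $C\,\mathrm{sev}(P)\,\mathrm{lex}(K)$ |
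| moderate severe, $C\,\mathrm{msev}(P)$ | $C\,\mathrm{sev}(P)\,\mathrm{lex}(P)$ |
| very radical, $C\,\mathrm{rad}(P)$ | $C\,\mathrm{lex}(\neg P)\,\mathrm{sev}(P)\,\mathrm{lex}(P)$ |
| full meet, $C\,\mathrm{full}(P)$ | $\emptyset\,\mathrm{lex}(K)$ |

Very radical revision keeps the order among the models of $P$ and puts all other models in one last class. By convention it produces $\emptyset$ when $P$ is inconsistent.

The tenth operator is plain severe revision, $C\,\mathrm{psev}(P)$. It merges the first class that meets $\mathit{Mod}(P)$ with all classes before it *and with the next class*, if any. It then applies $\mathrm{lex}(K)$.

### 2.3 Unknown operators

The postulates constrain the change from $C$ to $C'$ caused by a formula $P$.

- **(R)** $\min(C',\top)=\min(C,P)$.
- **(C1)** $C$ and $C'$ agree on the models of $P$.
- **(C2)** $C$ and $C'$ agree on the models of $\neg P$.
- **(C3)** If $I<_P J$ and $I<_C J$, then $I<_{C'}J$.
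- **(C4)** If $I<_P J$ and $I\le_C J$, then $I\le_{C'}J$.
- **(Ind)** If $I<_P J$ and $I\le_C J$, then $I<_{C'}J$.

The first five are the semantic form of the postulates of Darwiche and Pearl [3]. The last is a common strengthening [1, 8].

**Definition 1.** A *step* by $P$ is a change that satisfies (C1)–(C4). It is *admissible* if it also satisfies (Ind). It is a *revision* if it also satisfies (R).

Steps make sense on any subset of the models. By (C1), a step is a revision as soon as the base of $C'$ contains only models of $P$. In particular, an admissible step is a revision whenever the base of $C$ contains a model of $P$.

The conditions on a step can be shortened. For a given $P$, write $I\sqsubseteq_C J$ if both $I\le_C J$ and $I\le_P J$. Write $I\sqsubset_C J$ if in addition $I<_C J$. When admissible steps are considered, $I\sqsubset_C J$ means instead that at least one of the two comparisons is strict. In either case the conditions become

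$$I\sqsubseteq_C J\ \Rightarrow\ I\le_{C'}J,\qquad\qquad I\sqsubset_C J\ \Rightarrow\ I<_{C'}J. \tag{1}$$

The relation $\sqsubseteq_C$ is transitive. A chain of it that contains a link $\sqsubset_C$ has its ends related by $\sqsubset_C$.

**Definition 2.** A *sequence* is an expression $\emptyset\,\mathrm{ope}_1(P_1)\ldots\mathrm{ope}_n(P_n)$ with every $P_t$ consistent. Each $\mathrm{ope}_t$ is one of the ten known operators or one of the two *unknown* operators dp and adm.

A *run* is a list of orderings $C_0=\emptyset,C_1,\ldots,C_n$ such that $C_t=C_{t-1}\,\mathrm{ope}_t(P_t)$ whenever the operator is known. For dp, the change from $C_{t-1}$ to $C_t$ is any revision by $P_t$. For adm, it is any admissible revision by $P_t$.

The sequence *entails* $Q$ if $\min(C_n,\top)\subseteq\mathit{Mod}(Q)$ in every run. A formula $B$ is an *outcome* if $\min(C_n,\top)=\mathit{Mod}(B)$ in some run.

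This definition does not identify epistemic states with orderings. By the representation theorem in [3], an operator that obeys the postulates on arbitrary epistemic states produces a run, provided it starts by believing only tautologies. Conversely, every run of unknown revisions comes from a single such operator. Its states are the lists of past inputs up to equivalence. It follows the run on the prefixes of $P_1,\ldots,P_n$, and revises lexicographically elsewhere. Initial orderings other than $\emptyset$ are expressed by a prefix of lexicographic revisions.

Two kinds of information about a run are considered.

**Definition 3.** An *observation* is a triple $(t,A,Q)$ with $A$ consistent, marked positive or negative. A positive observation requires $\min(C_t,A)\subseteq\mathit{Mod}(Q)$, a negative one the opposite. A *record* assigns a formula $B_t$ to some of the times $t$. A run *explains* the record if $\min(C_t,\top)=\mathit{Mod}(B_t)$ at all these times.

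An observation tells whether one formula is believed under a condition. A record tells everything that is believed.

## 3 Reductions

The simplest way to dispose of unknown operators would be to try a few known ones in all combinations. This fails. What works is to tailor the known operators to a small set of models.

### 3.1 Finite sets of operators

**Theorem 1.** *Let $O$ be a finite set of operators satisfying (R) and (C2). There are formulae $P_1,\ldots,P_n,Q$ such that $Q$ is believed after revising $\emptyset$ by $P_1,\ldots,P_n$ with every choice of operators from $O$, while $\emptyset\,\mathrm{adm}(P_1)\ldots\mathrm{adm}(P_n)$ does not entail $Q$. The same holds when $O$ is the family of Spohn's conditionalizations [15] with all positive strengths.*

*Proof.* The first inputs are the variables $y,x_1,\ldots,x_k,z$. In the linear order $\emptyset\,\mathrm{lex}(y)\,\mathrm{lex}(x_1)\ldots\mathrm{lex}(x_k)\,\mathrm{ref}(z)$, the four extensions of each assignment $\alpha$ to $x_1,\ldots,x_k$ are consecutive:

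$$\alpha yz<\alpha y\bar z<\alpha\bar yz<\alpha\bar y\bar z.$$

Exchanging the two middle models only advances a model of $z$ over a model of $\neg z$. Doing so for any set of assignments $\alpha$ leaves the last change an admissible revision by $z$. The $2^k$ middle pairs can therefore be oriented in $2^{2^k}$ ways.

The operators of a finite set $O$ produce at most $|O|^{k+2}$ orderings from these inputs. Conditionalizations produce rankings that add up the strengths of the false variables. The induced ordering depends on the signs of at most $3^{k+2}$ linear forms in $k+2$ strengths, so there are $2^{O(k^2)}$ such orderings. In both cases, if $k$ is large enough, some orientation is produced by no choice from $O$.

Let $W_\alpha<L_\alpha$ be the middle pairs in that orientation, and let $S$ be the model that makes all variables true. The sequence continues with the inputs $\{W_\alpha,L_\alpha\}$, one for each $\alpha$. Its last input comprises $S$ and all the models $L_\alpha$. The formula $Q$ is false only in $S$.

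One admissible run realizes the orientation and then uses restrained revisions. The revision by each pair only moves $W_\alpha$ to the front. Hence $S$ keeps preceding every $L_\alpha$, and the final base is $\{S\}$.

With operators from $O$, some $\alpha$ has $L_\alpha\le W_\alpha$ after the input $z$. By (C2), this lasts until the input $\{W_\alpha,L_\alpha\}$. By (R), the base then contains $L_\alpha$ and not $S$. The inequality $L_\alpha<S$ survives the remaining pairs by (C2), and keeps $S$ out of the final base. ∎

### 3.2 Landmarks

A run may contain exponentially many independent choices, as the previous proof shows. Only a few models are needed to witness what it believes. They are called *landmarks*, and their set is denoted by $N$. The other models cannot just be removed: they start tied with the landmarks, and the postulates limit how far they can fall. They can however be made as implausible as the postulates allow.

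**Definition 4.** An ordering $D$ is a *demotion* of $C$ if, for every landmark $M$ and every model $I$,

$$M\le_C I\ \Rightarrow\ M\le_D I,\qquad\qquad M<_C I\ \Rightarrow\ M<_D I.$$

The two orderings then agree on the landmarks. By contraposition, $I\le_D M$ implies $I\le_C M$, and $I<_D M$ implies $I<_C M$.

**Lemma 1.** *If $D$ is a demotion of $C$ and $\min(C,A)$ contains a landmark, then $\min(D,A)\subseteq\min(C,A)$, and these two sets contain the same landmarks.*

*Proof.* A landmark $M\in\min(C,A)$ satisfies $M\le_C I$, hence $M\le_D I$, for every $I\models A$. So it is in $\min(D,A)$. If $I\in\min(D,A)$ then $I\le_D M$. This gives $I\le_C M$, and therefore $I\in\min(C,A)$. ∎

### 3.3 Unknown revisions

Let $D$ be an ordering, $P$ a formula and $E$ an ordering of the landmarks. The aim is a step by $P$ from $D$ that arranges the landmarks as in $E$.

Number the classes of $E$ by $2,4,6,\ldots$, and let $r(M)$ be the number of the class of $M$. Odd numbers stand for the gaps between classes. Each model goes to the last position that (1) allows with respect to the landmarks:

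$$h(I)=\min\Big(\{2|N|+1\}\ \cup\ \{r(M)\mid M\in N,\ I\sqsubseteq_D M\}\ \cup\ \{r(M)-1\mid M\in N,\ I\sqsubset_D M\}\Big).$$

**Definition 5.** The *completion* $D\langle P,E\rangle$ orders the models by increasing $h$. Models with the same even value are tied. Models with the same odd value are compared by $D\,\mathrm{ref}(P)$.

The completion has an ordinary and an admissible version, according to the reading of $\sqsubset$. The next lemma holds for both, with "step" read accordingly.

**Lemma 2.** *Let $D'=D\langle P,E\rangle$.*

1. *The change from $D$ to $D'$ is a step by $P$.*
2. *If the change from $D|_N$ to $E$ is a step by $P$, then $D'|_N=E$.*
3. *If $D$ is a demotion of $C$, the change from $C$ to $C'$ is a step by $P$, and $E=C'|_N$, then $D'$ is a demotion of $C'$.*

*Proof.* (1) Let $I\sqsubseteq_D J$. By transitivity, every number in the minimum defining $h(J)$ occurs in that defining $h(I)$. So $h(I)\le h(J)$. Moreover, $I\le J$ holds in $D\,\mathrm{ref}(P)$. Hence $I\le_{D'}J$.

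Now let $I\sqsubset_D J$. If $h(I)<h(J)$ there is nothing to prove, so assume that the two values are equal. If they were even, then $h(J)=r(M)$ for a landmark with $J\sqsubseteq_D M$. This would give $I\sqsubset_D M$ and $h(I)\le r(M)-1$, a contradiction. They are therefore odd. Since $I<J$ holds in $D\,\mathrm{ref}(P)$, it follows that $I<_{D'}J$.

(2) Let $M,M'$ be landmarks. By assumption, $M\sqsubseteq_D M'$ implies $r(M')\ge r(M)$, and $M\sqsubset_D M'$ implies $r(M')-1>r(M)$. Since $M\sqsubseteq_D M$, the minimum is $h(M)=r(M)$, which is even.

(3) The orderings $C$ and $D$ agree on $N$, so $h=r$ on $N$ by part 2. Let $M$ be a landmark with $M\le_{C'}I$, and let $M'$ be any landmark.

If $I\sqsubseteq_D M'$, then $I\sqsubseteq_C M'$ because $D$ is a demotion. By (1), $M\le_{C'}I\le_{C'}M'$, and so $r(M')\ge r(M)$. If $I\sqsubset_D M'$, then in the same way $I\sqsubset_C M'$ and $M<_{C'}M'$, and so $r(M')-1>r(M)$. Therefore $h(I)\ge r(M)=h(M)$. Since $h(M)$ is even, $M\le_{D'}I$.

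If $M<_{C'}I$, all the numbers in the minimum exceed $r(M)$. Hence $M<_{D'}I$. ∎

A completion is a short sequence of known operators. Let $H_j$ be the set of models $I$ such that bit $j$ of $h(I)$ is one, where bit $0$ is the least significant and bit $l=\lfloor\log_2(2|N|+1)\rfloor$ the most. Then

$$D\langle P,E\rangle=D\ \mathrm{ref}(P)\ \mathrm{rad}(H_0)\ \mathrm{lex}(\neg H_0)\ldots\mathrm{lex}(\neg H_l). \tag{2}$$

Indeed, the very radical revision ties the models of even value and keeps the order of the others. The lexicographic revisions then sort by $h$, without changing the order among models of equal value.

### 3.4 Mixed sequences

The known operators of a sequence are not replaced. They now act on a demoted ordering, and must keep it a demotion. Nine of them do.

**Lemma 3.** *Let $D$ be a demotion of $C$, and let some landmark $b$ be in $\min(C,P)$. For each known operator other than* psev, *the ordering $D\,\mathrm{ope}(P)$ is a demotion of $C\,\mathrm{ope}(P)$.*

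*Proof.* If $D_1$ and $D_2$ are demotions of $C_1$ and $C_2$, then $D_1\otimes D_2$ is a demotion of $C_1\otimes C_2$. Indeed, let $M\le I$ in $C_1\otimes C_2$. Either $M<_{C_1}I$, which gives $M<_{D_1}I$, or both $M\le_{C_1}I$ and $M\le_{C_2}I$, which carry over to $D_1$ and $D_2$. The strict case is the same with $M<_{C_2}I$. Since every ordering is a demotion of itself, this covers lex and ref.

By Lemma 1, the two-class ordering given by $\min(D,P)$ is a demotion of that given by $\min(C,P)$. This covers $\mathrm{lex}(K)$, where $K$ is computed separately in the two orderings.

In $C\,\mathrm{sev}(P)$, the comparison $M\le I$ holds exactly when $M\le_C I$ or $M\le_C b$. The comparison $M<I$ holds exactly when $M<_C I$ and $b<_C I$. The same descriptions apply to $D$, because $b\in\min(D,P)$. Both conditions pass from $C$ to $D$, as $M$ and $b$ are landmarks.

The other six operators are compositions of these. In each composition, $b$ remains a minimal model of $P$. ∎

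**Theorem 2.** *Let $C_0,\ldots,C_n$ be a run of a sequence without* psev. *Let $N$ contain a model $b_t\in\min(C_{t-1},P_t)$ for each $t$. Define $D_0=\emptyset$ and*

$$D_t=\begin{cases}D_{t-1}\,\mathrm{ope}_t(P_t)&\text{if the operator is known,}\\ D_{t-1}\langle P_t,\,C_t|_N\rangle&\text{otherwise.}\end{cases}$$

*Then $D_0,\ldots,D_n$ is a run of the same sequence, and each $D_t$ is a demotion of $C_t$. If the first run satisfies $s$ observations, $N$ can be chosen of size at most $n+s$ so that the second satisfies them too.*

*Proof.* Demotion follows by induction from Lemmas 2 and 3. Each completion is a step of the required kind by Lemma 2. At an unknown revision, $b_t$ precedes all models of $\neg P_t$ in $C_t$ by (R). It then precedes them in $D_t$ too, so the step is a revision.

For each observation $(t,A,Q)$, add to $b_1,\ldots,b_n$ one model of $\min(C_t,A)$, choosing one that falsifies $Q$ if the observation is negative. Lemma 1 shows that the observation holds in $D_t$. ∎

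**Example 2.** The clerk who trusts both drivers alike has $C_2=[\{ab\},\{a\bar b,\bar ab\},\{\bar a\bar b\}]$. In the end she does not believe $b$. The landmarks $ab$ and $a\bar b$ suffice to preserve this observation. At the second revision they have values $2$ and $4$, and the other two models have value $5$. So $D_2$ is $ab<a\bar b<\bar ab<\bar a\bar b$, and the final base is $\{a\bar b\}$. The observation is preserved, but the base has shrunk.

## 4 The algorithm

The second run of Theorem 2 is determined by the landmarks and their orderings. It does not need to be stored. The position of a model $I$ at time $t$ is given by a string of bits $\mathit{key}_t(I)$. All keys at the same time have the same length and are compared lexicographically. Initially they are empty.

Let $w$ be the current key of $I$, and $w_b$ that of $b_t$. Let $p$ be $0$ if $I$ satisfies the argument $P$ and $1$ otherwise. Keys are updated as follows.

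| Operation | New key |
|---|---|
| $\mathrm{lex}(P)$ | $pw$ |
| $\mathrm{ref}(P)$ | $wp$ |
| $\mathrm{sev}(P)$ | $\max(w,w_b)$ |
| $\mathrm{lex}(K)$ | $0w$ if $I\models P_t$ and $w\le w_b$, otherwise $1w$ |
| completion | $h(I)$ on $l+1$ bits, followed by $wp$ if $h(I)$ is odd and by as many zeros otherwise |

The other known operators are compositions of these. Full meet revision retains only the first bit produced by $\mathrm{lex}(K)$.

An update uses only $I$, its key and the keys of the landmarks. It adds $O(\log(|N|+1))$ bits. Keys are therefore computed in polynomial time.

> **The landmark algorithm.** The input is a sequence of length $n$ without psev, and $s$ observations.
>
> 1. Guess a model $b_t$ of each $P_t$. For each observation $(t,A,Q)$, guess a model $o$ of $A$, which must falsify $Q$ if the observation is negative. These models are the landmarks.
> 2. Guess an ordering of the landmarks for each unknown revision, and compute their keys at all times.
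> 3. By one call to a satisfiability checker, verify that no model $I$ violates any of the following conditions.
>    - (a) If $I\models P_t$, then $\mathit{key}_{t-1}(b_t)\le\mathit{key}_{t-1}(I)$.
>    - (b) If operator $t$ is unknown and $I\not\models P_t$, then $\mathit{key}_t(b_t)<\mathit{key}_t(I)$.
>    - (c) For each observation, if $I\models A$ then $\mathit{key}_t(o)\le\mathit{key}_t(I)$. The inequality is strict if the observation is positive and $I\not\models Q$.

**Theorem 3.** *For sequences without* psev, *the existence of a run satisfying a list of observations is in $\Sigma^p_2$. If such a run exists, one exists whose unknown revisions have the form (2), with every $H_j$ a circuit of polynomial size. Each of its orderings is also of the form $\emptyset\,\mathrm{lex}(L_1)\ldots\mathrm{lex}(L_m)$, for circuits of polynomial total size.*

*Proof.* If a run exists, Theorem 2 provides guesses that pass all checks. Conversely, assume that some guesses pass. By (a), each $b_t$ is a minimal model of $P_t$, so the keys implement the known operators correctly. The completions are steps by part 1 of Lemma 2, which makes no assumption on $E$. They are revisions by (b). The observations hold by (c).

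Bits of keys and of $h$ are computed in polynomial time from the guesses, and so have circuits of polynomial size. An ordering by keys is obtained by revising lexicographically by "bit $i$ is zero", from the least significant bit to the most. ∎

## 5 Complexity

In this section, rev stands for either dp or adm. Each hardness proof analyzes arbitrary runs in one direction and constructs admissible runs in the other, so it applies to both.

### 5.1 Inference

**Theorem 4.** *Inference from sequences without* psev *is $\Pi^p_2$-complete. It is hard even if all operators are unknown.*

*Proof.* A sequence fails to entail $Q$ exactly when some run satisfies the negative observation $(n,\top,Q)$. Membership follows from Theorem 3.

Hardness is by reduction from the validity of $\forall Y\exists W.G$, where $Y=\{y_1,\ldots,y_m\}$. With new variables $u,y_1',\ldots,y_m'$, let

$$F=(u\rightarrow G)\wedge\bigwedge_i(y_i\leftrightarrow\neg y_i').$$

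The claim is that the quantified formula is valid exactly when $u$ is entailed by

$$\emptyset\ \mathrm{rev}(u)\ \mathrm{rev}(y_1)\,\mathrm{rev}(y_1')\ldots\mathrm{rev}(y_m)\,\mathrm{rev}(y_m')\ \mathrm{rev}(F).$$

Assume that it is valid. Every model $I$ of $F\wedge\neg u$ agrees on all $y_i$ and $y_i'$ with some model $J$ of $F\wedge u$. The first revision makes $J$ precede $I$. The following $2m$ revisions keep it so, by (C1) and (C2). Hence $I$ is not in the final base.

Assume instead that some assignment to $Y$ makes $G$ unsatisfiable. Extend it by giving each $y_i'$ the value opposite to $y_i$. Apply lex to the inputs that it makes true, and ref to the other variables, including $u$. These are admissible revisions, since each variable is consistent with the current base. The models that extend the assignment now precede all the others. Some of them satisfy $F$, and all that do falsify $u$. ∎

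### 5.2 Outcomes

Demotion may shrink a base, and therefore does not preserve outcomes. This cannot be repaired by polynomially many further landmarks, unless $\mathrm{NEXP}=\Sigma^p_2$. An exact base imposes exponentially many comparisons at once, and unknown revisions can carry them back in time.

The tool is that an unknown revision can undo a lexicographic one.

**Lemma 4.** *Let the elements of a finite set have labels of $k$ bits, and let $L_i$ be the set of elements whose bit $i$ is one. Let $E$ and $E'$ be orderings of the set, and consider the inputs*

$$L_1,\ldots,L_k,\neg L_k,\ldots,\neg L_1.$$

*If changes by these inputs satisfy (C1) and (C2) and lead from $E$ to $E'$, then $E$ and $E'$ agree on every two elements with the same label. If they so agree, some admissible steps by these inputs lead from $E$ to $E'$.*

*Proof.* Elements with the same label are on the same side of every input. This proves the first claim.

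For the second, the change from any $G$ to $G\,\mathrm{lex}(L)$ is an admissible step by $L$. The change back is an admissible step by $\neg L$. It satisfies (C1) and (C2), and the other conditions are vacuous because all elements of $L$ precede all elements of $\neg L$ in $G\,\mathrm{lex}(L)$.

The ordering $E\,\mathrm{lex}(L_1)\ldots\mathrm{lex}(L_k)$ compares by label and breaks ties by $E$. By assumption it equals $E'\,\mathrm{lex}(L_1)\ldots\mathrm{lex}(L_k)$. The first $k$ steps reach it from $E$. The other $k$ undo the revisions applied to $E'$, from the last to the first. ∎

**Theorem 5.** *Deciding whether some run of a sequence explains a record is NEXP-complete. Deciding whether $B$ is an outcome of $\emptyset\,\mathrm{rev}(x_1)\ldots\mathrm{rev}(x_n)\,\mathrm{rev}(F)$, where $x_1,\ldots,x_n$ are distinct variables, is already NEXP-hard.*

*Proof.* A run has exponential size and can be checked in time polynomial in that size. This proves membership.

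Hardness is by reduction from succinct 3SAT, which is NEXP-complete [12]. An instance is a circuit that, given $c\in\{0,1\}^m$ and $j\in\{0,1,2\}$, outputs the literal $\ell(c,j)$ at position $j$ of clause $c$. The question is whether these $2^m$ clauses are satisfiable. Positions are taken modulo three.

Each occurrence of a literal has two *tokens*, $(c,j,+)$ and $(c,j,-)$. Each token has three labels, written in binary.

| Token | First label | Second label | Third label |
|---|---|---|---|
| $(c,j,+)$ | $\ell(c,j)$ | $(c,j)$ | $(c,j)$ |
| $(c,j,-)$ | $\neg\ell(c,j)$ | $(c,j)$ | $(c,j-1)$ |

The first label makes all occurrences of a variable receive the same value. The second carries the value of each occurrence. The third links the occurrences of a clause in a cycle.

Let $U_1$ be the set of all tokens. Let $U_2,\ldots,U_n$ be the three lists of inputs of Lemma 4, for the first, second and third label in this order.

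The alphabet comprises variables that encode a token, a variable for each gate of the circuit, and $x_1,\ldots,x_n$. The formula $F$ states that the encoding is that of a token, that the gates have the values they take on its pair $(c,j)$, and that each $x_t$ is true exactly when the token is in $U_t$. This formula has polynomial size. Its models correspond one-to-one to the tokens, and are identified with them. The formula $B$ states $F$ and that the sign is $+$.

*From a run to an assignment.* Let $B$ be the outcome of a run. Let $E_1,E_2,E_3$ be its orderings at the end of the three lists, restricted to the tokens.

All tokens are tied after $x_1$. By Lemma 4, tokens with the same first label are tied in $E_1$. Set a variable $v$ of the clauses to true exactly when the tokens labelled $v$ precede those labelled $\neg v$ in $E_1$. If $(c,j,+)$ precedes $(c,j,-)$ in $E_1$, then $\ell(c,j)$ is true.

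Suppose that clause $c$ is false. Then $(c,j,-)\le(c,j,+)$ holds in $E_1$ for all $j$. These two tokens have the same second label, so the same holds in $E_2$.

By (R), $\min(C_n,F)=\mathit{Mod}(B)$. Hence $(c,j,+)<(c,j+1,-)$ holds in $E_3$. These two tokens have the same third label, so the same holds in $E_2$. Altogether, $E_2$ contains the impossible cycle

$$(c,0,+)<(c,1,-)\le(c,1,+)<(c,2,-)\le(c,2,+)<(c,0,-)\le(c,0,+).$$

*From an assignment to a run.* Given a satisfying assignment, define three orderings of the tokens. In $E_1$, the tokens whose first label is true form the first class and the others the second. In $E_3$, the positive tokens form the first class and the negative ones the second.

The ordering $E_2$ has to orient each pair $(c,j,+),(c,j,-)$ as $E_1$ does, and to satisfy $(c,j,+)<(c,j+1,-)$. For each clause these requirements orient the edges of a hexagon. The three edges of the second kind point the same way around it, and the edge of a true literal points the other way. No directed cycle arises, so some linear order $E_2$ meets all requirements.

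The one-class ordering and $E_1$ agree on tokens with the same first label. The same is true of $E_1$ and $E_2$ for the second label, and of $E_2$ and $E_3$ for the third. The step by $U_1$ changes nothing. Lemma 4 then gives admissible steps by $U_1,\ldots,U_n$ that lead from the one-class ordering to $E_3$.

These steps only involve the models of $F$. Starting from $\emptyset$, parts 1 and 2 of Lemma 2 with $N=\mathit{Mod}(F)$ extend them to admissible steps by $x_1,\ldots,x_n$ on all models. By induction, the base before $x_t$ is $\mathit{Mod}(x_1\wedge\cdots\wedge x_{t-1})$. It contains a model of $x_t$, so each step is a revision. A final $\mathrm{lex}(F)$ produces the outcome $B$. ∎

The result does not depend on hiding the intermediate beliefs. They are $x_1\wedge\cdots\wedge x_t$ in every run, and can be added to the record. Neither does it depend on fixing the initial ordering, since recording $B_0=\top$ forces it to be $\emptyset$. The direction from runs to assignments uses only (R), (C1) and (C2), so removing (C3) and (C4) leaves the problem NEXP-complete.

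### 5.3 Plain severe revision

Lemma 3 excludes plain severe revision. This operator depends on which class comes next, and a demoted model may fall between two classes that were consecutive. It can thereby test whether exponentially many models are tied, which turns outcome checking into inference.

**Theorem 6.** *Inference from arbitrary sequences is coNEXP-complete. It is hard even if one operator is* psev *and all the others are unknown.*

*Proof.* Non-entailment is in NEXP, by guessing a run.

For hardness, take $F$ and $B$ from the proof of Theorem 5 and add a new variable $v$. Let $X=x_1\wedge\cdots\wedge x_n$ and $Z=\neg x_1\wedge\cdots\wedge\neg x_n$. Both are inconsistent with $F$, because two of the sets $U_t$ are complementary and $U_1$ contains all tokens. The sequence is

$$\emptyset\ \mathrm{rev}(x_1)\ldots\mathrm{rev}(x_n)\ \ \mathrm{rev}\big(X\vee(B\wedge v)\vee Z\big)\ \ \mathrm{psev}(B\wedge v)\ \ \mathrm{rev}(F\wedge\neg v)\ \ \mathrm{rev}\big(X\vee Z\vee(F\wedge\neg B\wedge\neg v)\big).$$

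The claim is that it entails $\neg Z$ exactly when the clauses are unsatisfiable.

In every run, the ordering $C_n$ has three properties. Models that agree on $x_1,\ldots,x_n$ are tied. The first class is $\mathit{Mod}(X)$. The models of $F$ precede those of $Z$: they do after $x_1$, and (C2) and (C3) preserve this because the models of $Z$ falsify every $x_t$.

Assume that the final base of some run contains a model $J$ of $Z$.

First, all models of $B$ are tied in $C_n$. Suppose not. After revision $n+1$, the models of $B\wedge v$ occupy at least two classes, all strictly between the models of $X$ and $J$. The classes merged by psev then include the models of $X$ and not $J$. So the models of $X$ still precede $J$. They agree with $J$ on the last two inputs, and precede it in the final ordering. This is a contradiction.

Second, $\min(C_n,F)$ contains no model of $\neg B$. Suppose that it contains one, $I$, which can be taken with $v$ false. Revision $n+1$ does not change the order among the models of $F\wedge\neg v$, and psev can only tie some of them. So $I$ is still minimal among them. After the revision by $F\wedge\neg v$, the base contains $I$ and not $J$. Both satisfy the last input, so $J$ is not in the final base. This is again a contradiction.

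Hence $\min(C_n,F)=\mathit{Mod}(B)$. The proof of Theorem 5, applied to the tokens with $v$ false, shows that the clauses are satisfiable.

Conversely, let the clauses be satisfiable. Take the first $n$ revisions from the proof of Theorem 5, disregarding $v$. Make the next revision lexicographic, so that the first three classes are $X$, $B\wedge v$ and $Z$. After psev, the first two are $B\wedge v$ and $X\vee Z$. After a restrained revision by $F\wedge\neg v$, the first three are $B\wedge\neg v$, $B\wedge v$ and $X\vee Z$. The last revision produces the base $X\vee Z$, which does not entail $\neg Z$. ∎

Theorems 4 and 6 settle every mix of the ten operators with unknown revisions. Inference is coNEXP-complete if plain severe revision is allowed, and $\Pi^p_2$-complete otherwise.

### 5.4 The size of the orderings

By Theorem 3, observations on a sequence of unknown revisions never force an agent to have large states. Whether outcomes do is equivalent to an open problem in circuit complexity.

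**Theorem 7.** *The following are equivalent.*

1. $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.
2. *Every outcome $B$ of a sequence of unknown revisions is the outcome of a run whose orderings have the form $\emptyset\,\mathrm{lex}(L_1)\ldots\mathrm{lex}(L_m)$, for circuits of total size bounded by a fixed polynomial in the size of the sequence and of $B$.*

*Proof.* The easy witness theorem [7, 16] states the following. If $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, then for every exponential-time verifier of a language in NEXP, every positive instance has an accepted witness that is the truth table of a circuit of polynomial size.

Apply it to the verifier whose witness lists, for each $(t,I,i)$, bit $i$ of the index of the class of $I$ in $C_t$. Fixing $t$ and $i$ in the circuit and negating its output gives the circuits $L_i$. So the first statement implies the second.

Now assume the second. The circuits can be guessed, together with a minimal model of each ordering. The postulates and the outcome can then be checked by quantifying universally over pairs of models. By Theorem 5, $\mathrm{NEXP}\subseteq\Sigma^p_2\subseteq\mathrm{EXP}$. It remains to prove $\mathrm{EXP}\subseteq\mathrm{P/poly}$.

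Take a language in EXP and a length $q$. The Cook–Levin construction, applied to the computations on all inputs $w\in\{0,1\}^q$, gives a satisfiable instance of succinct 3SAT of size polynomial in $q$. It has variables $v_w$ such that every satisfying assignment makes $v_w$ true exactly when $w$ is in the language. Add the clauses $v_w\vee\neg v_w\vee v_w$, at indexes $c_w$ computable from $w$.

In the proof of Theorem 5, every run with outcome $B$ defines a satisfying assignment. Therefore, $w$ is in the language exactly when $(c_w,0,+)$ precedes $(c_w,0,-)$ in $E_1$. For a run as in the second statement, a circuit of polynomial size decides this comparison. ∎

The second half of the proof only requires that two models can be compared in polynomial time. No other representation with this property avoids the superpolynomial size, unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

### 5.5 Easier cases

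The hardness of outcome checking requires many unknown revisions. When they are few, some further landmarks keep the bases from shrinking.

**Theorem 8.** *Let a sequence of length $n$ contain $k$ unknown revisions and no* psev. *For every run, the landmarks of Theorem 2 can be chosen so that all bases are preserved and $|N|=O(n^2 4^k)$. Explaining a record is in $\Sigma^p_2$ for such sequences when $k$ is logarithmic in the size of the input.*

*Proof.* Define sets $N_n,\ldots,N_0$ backwards. Each $N_t$ contains a model of the base of $C_t$, and also $b_{t+1}$ if $t<n$. If operator $t+1$ is known, $N_t$ includes $N_{t+1}$. If it is unknown, consider for each $M\in N_{t+1}$ the sets

$$\{I\mid I\le_{C_{t+1}}M\}\qquad\text{and}\qquad\{I\mid I<_{C_{t+1}}M\}.$$

Split both by $P_{t+1}$, and add to $N_t$ a model of each nonempty part that is maximal in it according to $C_{t+1}$. Each $N_t$ has at most $2(n+1)4^k$ elements. Let $N$ be their union.

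By induction on $t$, every model compares with every element of $N_t$ in the same way in $C_t$ and in $D_t$. This is trivial for $t=0$.

After a known operator, the comparison of $I$ and $M$ is determined by their previous comparison, their previous comparisons with $b_{t+1}$, and whether they satisfy $P_{t+1}$. All these are the same in the two runs.

After an unknown revision, demotion already preserves $M\le I$ and $M<I$. Suppose that $I\le M$ or $I<M$ holds in $C_{t+1}$. Let $M'$ be the maximal model chosen for the corresponding part that contains $I$. By (C1) or (C2), $I\le_{C_t}M'$. By induction, $I\le_{D_t}M'$, and hence $I\le_{D_{t+1}}M'$. The landmarks $M'$ and $M$ compare in $D_{t+1}$ as in $C_{t+1}$. The same comparison of $I$ with $M$ therefore holds in $D_{t+1}$.

Since $N_t$ contains a model of the base of $C_t$, the two bases coincide. The landmark algorithm is adapted by guessing the larger set $N$. For each recorded $B_t$, it also guesses a landmark $o$ and checks that $\mathit{key}_t(o)\le\mathit{key}_t(I)$ for all $I$, with equality exactly when $I\models B_t$. ∎

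Hardness also rests on (C1) and (C2) holding together. Without one of them, the models can be moved independently of each other.

**Theorem 9.** *Consider sequences of unknown revisions only, required to satisfy (R), (C3), (C4) and just one fixed postulate among (C1) and (C2). Explaining a record is then in $\Sigma^p_2$.*

*Proof.* Let $\rho$ assign rational ranks to the models in accordance with $C$. A change from $C$ to $C'$ satisfies (C1), (C3) and (C4) exactly when $C'$ has ranks $\rho'$ such that $\rho'=\rho$ on the models of $P$ and $\rho'\ge\rho$ on the others.

That such ranks imply the three postulates is immediate. For the converse, keep the ranks of the models of $P$, as (C1) allows. A model $J$ of $\neg P$ that is tied in $C'$ with a model $I$ of $P$ takes rank $\rho(I)$, which is at least $\rho(J)$ by (C3). The other models $J$ lie in the gaps that the models of $P$ leave in $C'$. If a model $I$ of $P$ immediately follows the gap, then $\rho(J)<\rho(I)$ by (C4). The models of the gap can thus be ranked just below $\rho(I)$, in the order of $C'$. Those after all models of $P$ take large enough ranks.

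The case of (C2) follows by reversing the orderings and exchanging $P$ with $\neg P$. There, the ranks of the models of $\neg P$ stay fixed and the others may only decrease.

A run is thus described by a trajectory $\rho_0(I),\ldots,\rho_n(I)$ for each model. Let $\theta_t$ be the least rank at time $t$, attained by a model $o_t$. Let $\eta_t$ be the least rank of a model of $P_t$ at time $t-1$. In addition to the constraints on consecutive ranks, the conditions are:

- $\rho_0(I)=\theta_0$ and $\rho_t(I)\ge\theta_t$, with equality if $I=o_t$;
- $\rho_{t-1}(I)\ge\eta_t$ if $I\models P_t$;
- for $t\ge 1$, $\rho_t(I)=\theta_t$ exactly when $I\models P_t$ and $\rho_{t-1}(I)=\eta_t$;
- if $B_t$ is recorded, $\rho_t(I)=\theta_t$ exactly when $I\models B_t$.

Conversely, trajectories that meet these conditions define a run that explains the record. Given the thresholds $\theta_t,\eta_t$ and the models $o_t$, each condition concerns a single model.

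All conditions survive the nondecreasing map that sends the thresholds to consecutive even numbers and each gap to the odd number in its place. So $O(n)$ values suffice. Guess the thresholds and the models $o_t$, and check that every model has a trajectory. For one model, this is reachability in a graph with $O(n^2)$ nodes. ∎

## 6 Conclusions

Mixed sequences of known operators account for the Darwiche–Pearl postulates only in part. Choosing one operator per step from a finite set is never enough. A short sequence of known operators per step reproduces any given list of beliefs and non-beliefs, and this keeps inference at the second level of the polynomial hierarchy. Exact beliefs are different: checking them is NEXP-complete, and explaining them takes orderings of superpolynomial size unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

The closest earlier results fix the operators. Liberatore [10] proved $\Delta^p_2$-hardness with lexicographic revisions by single variables followed by a formula, the same inputs as in Theorem 5. Schwind, Konieczny, Lagniez and Marquis [14] studied inference for revision and improvement operators when states are given as stratified bases. Sauerwald and Beierle [13] showed that an individual operator obeying the postulates can simulate a Turing machine. Theorem 4 quantifies over these operators as well. Liberatore [11] compared the size of several representations of orderings and found lexicographic sequences the most compact of them. Theorems 3 and 7 tell when their circuit version suffices for an arbitrary rational agent.

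Records were studied by Liberatore [9], with a known operator and an unknown initial ordering. Their consistency is coNP-complete for natural, restrained and lexicographic revision. Theorem 5 gives the complexity when only the postulates are known. Booth and Nittka [2] reconstruct states from beliefs and non-beliefs within a fixed revision mechanism. Theorem 3 handles such observations without fixing one.

Some proof ideas have precedents. Selecting one witness for each condition is the usual route to small models in conditional logics [6]. The addition here is the completion, which places all the other models coherently along a whole run. The reduction in Theorem 4 is in the style of those by Eiter and Gottlob [5]. Encoding a clause as a cycle of comparisons that a true literal breaks is the device by which Echenique [4] proved that testing preferences for separability is NP-complete. Lemma 4, a radix sort followed by its reversal, lets polynomially many revisions operate exponentially many such cycles.

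Several problems are open. Unknown contractions and logics other than the propositional one are not covered. Size is measured by circuits, and whether formulae suffice in Theorem 3 is not established. Theorems 8 and 9 only give upper bounds. Finally, natural further postulates might bring outcome checking into the polynomial hierarchy while still allowing two sources to be trusted alike.

**Example 3 (continued).** At noon the manager finds a note from the clerk: "Exactly one road is open, I cannot tell which." With two roads, he quickly confirms that she has been rational. The head office, which keeps the log of all the roads in the region, may take longer.
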